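# HOW MANY TERMINALS ARE NEEDED TO FIND THE ROOT? SHARP THRESHOLDS FOR SUMS OF FEW-LEAF STATISTICS IN LINEAR NON-GAUSSIAN LATENT TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Three-leaf marginals determine the root of a linear non-Gaussian latent tree, and a recent method selects the root by averaging independence statistics over leaf triplets. We determine how far this design can be improved. We consider all sums of statistics that each read at most $q$ leaves, and ask how many samples such a sum needs to separate two candidate roots, in the sense that its mean gap dominates its standard deviation. The skeleton and parameters are known. Latent degrees are at least $b+1$, and absolute edge correlations are at least $\rho$ and bounded away from one. The noises share a regular law whose first nonzero cumulant beyond the variance has order $k$.

For every fixed $q$, we find the worst-case sample size up to constant factors. It stays bounded as the tree grows exactly when $b\rho^{2\lceil k/q\rceil}>1$. On trees with $p$ leaves, Laplace noise, $b=2$ and $\rho=3/4$, three terminals need about $p^{0.66}$ samples, while four need only a constant number. Other noise laws make the three-terminal exponent arbitrarily large. For large $k$ and a polynomial range of sample sizes, we also rule out every decision rule based on polynomially many slightly perturbed three-terminal averages.

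## 1 INTRODUCTION

Orienting a latent causal tree amounts to locating its root. Covariances cannot do this, but non-Gaussian noise can (Cai et al., 2019; Xie et al., 2020). Anonymous (2026) characterizes the root by a *three-terminal independence* (TTI) condition on the leaf triplets that branch at it. Their algorithm computes kernel independence statistics for these triplets, averages them, and selects the candidate with the smallest average.

Three terminals therefore suffice at the population level. In a deep tree, however, each triplet carries an exponentially weak signal. One might hope to compensate with better tests, better weights, or more triplets. We show how much these changes can achieve, and when the only remedy among such sums is to read more leaves in each term.

The mechanism is as follows. If the noise has Gaussian moments below order $k$, the location of the root first appears in moments of degree $k$. A degree-$j$ signal shrinks by $\rho^j$ along each edge. Averaging over a $b$-ary subtree offsets this loss when $b\rho^{2j}>1$. A term that reads $q$ leaves must distribute the total degree $k$ among them, so some leaf carries degree at least $\lceil k/q\rceil$. Most of our work goes into proving that arbitrary nonlinear statistics cannot do better than this count suggests. Under the assumptions of Section 3, we make the following contributions.

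**Sharp sample size for every number of terminals.** We determine, up to constants, the worst-case number of samples that a sum of $q$-leaf statistics needs to separate two candidate roots (Theorem 5.1). The result includes the critical correlations.

**A hierarchy of thresholds.** This sample size is bounded exactly when $b\rho^{2\lceil k/q\rceil}>1$ (Corollary 5.2). Whenever $b\rho^2>1$, sums of $k$-leaf statistics succeed with a constant number of samples. At the same $\rho$, a suitable noise law forces three-terminal sums to use any prescribed power of the number of leaves.

**A bound for arbitrary post-processing.** For large $k$ and a polynomial range of sample sizes, a table of three-terminal sample averages, perturbed by a small amount of noise, has asymptotically the same law under both roots (Theorem 5.3).

## 2 Related Work

**Causal orientation with latent variables.** The closest work is Anonymous (2026), which builds on the Triad and GIN conditions (Cai et al., 2019; Xie et al., 2020) and proves population identifiability. Finite-sample guarantees are available for fully observed non-Gaussian polytrees (Tramontano et al., 2022) and acyclic models (Oh et al., 2025). There the endpoints of an edge are measured, so attenuation through latent layers does not arise. We know of no earlier result that quantifies the cost of limiting the number of terminals.

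**Reconstruction on trees.** The threshold $b\rho^2=1$ is due to Kesten & Stigum (1966). Mossel et al. (2013) show that it separates polylogarithmic from polynomial sample complexity for the skeleton of a balanced Gaussian latent tree. Adamczak & Miłoś (2014) prove limit theorems for U-statistics of branching Ornstein–Uhlenbeck systems. Ren et al. (2014) describe how higher eigenvalues govern additive functionals of branching processes. These limit theorems concern a fixed kernel, whereas our lower bound is uniform over kernels that vary with the leaves and the depth. Our upper bound multiplies flow-weighted estimators of the kind used by Evans et al. (2000) and Mossel & Peres (2003).

**Low-degree lower bounds.** Sums of functions of $q$ coordinates are the functions of Efron–Stein degree at most $q$. Separation by mean and variance is a standard criterion for low-degree statistics (Bandeira et al., 2022). Brennan et al. (2021) study degree restrictions within each sample and relate them to statistical queries. For finite-state broadcasting, Koehler & Mossel (2022) and Huang & Mossel (2025) prove low-degree hardness of inferring the root's *value* below the Kesten–Stigum threshold. Above it, degree one already correlates with that value. We study the root's *location* and find further degree barriers above the threshold. Our degree is fixed, while theirs may grow with the tree.

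## 3 Latent Tree Model and Terminal Statistics

**Latent tree structure.** Fix an integer $b\ge2$ and numbers $0<\rho\le\bar\rho<1$. An *instance of size* $h$ consists of a tree, edge correlations $\rho_e$, and two distinct internal nodes $r_0,r_1$. The leaves $O$ are observed and the other nodes are latent. We require:

- **(A1)** There are at most $p=2b^h$ leaves, and each latent node has degree at least $b+1$.
- **(A2)** Every edge satisfies $\rho\le|\rho_e|\le\bar\rho$.

The choice $b=2$ allows all the topologies of Anonymous (2026). The *balanced instance* consists of two complete $b$-ary trees of depth $h$ whose top nodes $r_0,r_1$ are joined by an edge, with every $\rho_e=\rho$.

**Structural equation model.** Under hypothesis $i\in\{0,1\}$, edges point away from $r_i$ and

$$X_{r_i}=\xi_{r_i},\qquad X_v=\rho_eX_{u}+\sqrt{1-\rho_e^2}\;\xi_v\quad\text{for each edge } e=(u\to v). \tag{1}$$

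Let $P_i$ be the law of $X_O$. The laws $P_0$ and $P_1$ have the same covariance matrix. The noises are independent with a common law $\nu$, about which we assume:

- **(A3)** The law $\nu$ is non-Gaussian, with mean zero and variance one. Its density has bounded variation and lies between two positive multiples of a log-concave density.

Such a law has all moments. Its *order* $k\ge3$ is the least order above two at which its cumulant $\kappa$ is nonzero. Centered exponential noise has order 3. Laplace, logistic and uniform noise have order 4.

Every order occurs. Let $\varphi$ be the standard Gaussian density and $\psi\ge0$ a smooth bump with compact support. For small $\varepsilon>0$, the density $\varphi+\varepsilon\psi^{(k)}$ satisfies (A3), and integration by parts shows that it has order $k$.

**Definition 3.1** (Terminal statistics and separation)**.** A statistic of $n$ independent samples is *$q$-terminal* if

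$$F=\sum_{S\subseteq O,\ |S|\le q}f_S\big(X_S^{(1)},\dots,X_S^{(n)}\big),$$

where each $f_S$ is measurable and square-integrable under both hypotheses. When $n=1$, we call $F$ a *$q$-terminal function*. Put

$$\Delta(F)=\frac{|\mathbb E_0F-\mathbb E_1F|}{\operatorname{sd}_0F+\operatorname{sd}_1F},$$

with $0/0=0$. We say that $F$ *separates* the roots if $\Delta(F)\ge10$. Let $n_q(h)$ be the least $n$ for which every instance of size $h$ has a separating $q$-terminal statistic.

By Chebyshev's inequality, thresholding a separating statistic gives error at most $1/100$. The functions $f_S$ may depend on the instance and on $\nu$.

Given the true skeleton, the difference between two candidates' averaged scores in Algorithm 1 of Anonymous (2026) is 3-terminal. This includes the estimation of the linear combinations within each triplet. Any fixed weighted sum of triplet-wise test statistics, p-values or votes is also 3-terminal.

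Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $b,\rho,\bar\rho,\nu,q$ and, where present, a derivative order $j$.

## 4 Higher-Order Information on Trees

This section bounds how strongly a $q$-terminal function can respond, at order $j$, to the value at the top of a tree.

### 4.1 Score Functions

Run equation 1 down a complete $b$-ary tree of depth $h$, with all correlations $\rho$ and top value zero. Call the leaf vector $W_h$. If the top value is $x$, the leaf vector is $W_h+\rho^hx\mathbf 1$. Differentiation in $x$ thus acts as $\rho^hD$, where $D=\sum_v\partial_v$.

Let $\mathcal T$ be the span of the functions $y\mapsto\cos(\langle t,y\rangle+a)$. Let $\mathcal T_q$ be the span of those for which $t$ has at most $q$ nonzero entries.

**Lemma 4.1** (Scores of every order)**.** *Assume (A3). For each $j\ge1$ there is $K_j<\infty$ such that, for every $h\ge3j$, some function $S_{j,h}$ of $W_h$ satisfies $\mathbb ES_{j,h}^2\le K_j$ and*

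$$\mathbb E\big[(\rho^hD)^jF(W_h)\big]=\mathbb E\big[F(W_h)S_{j,h}\big]\qquad\text{for all }F\in\mathcal T.$$

The noise itself may have infinite Fisher information, as exponential noise does. Several levels of the tree together provide the necessary smoothness. The proof is in Appendix A.1.

### 4.2 The Information Available to $q$ Terminals

Let $\Pi_q$ be the orthogonal projection onto the closure of $\mathcal T_q$ in $L^2$. Set $S_{0,h}=1$ and

$$a_h(j,q)=\|\Pi_qS_{j,h}\|_2^2 .$$

Then $a_h(0,q)=1$. For $j\ge1$ the score has mean zero, so $a_h(j,0)=0$, and $a_h(j,q)$ is the best constant in

$$\big(\mathbb E(\rho^hD)^jF(W_h)\big)^2\le a_h(j,q)\operatorname{Var}F(W_h),\qquad F\in\mathcal T_q. \tag{2}$$

Define

$$\lambda_j=b\rho^{2j},\qquad R_j(h)=\sum_{\ell=0}^h\lambda_j^{-\ell},\qquad N_{j,q}(h)=\min_{j_1+\dots+j_q=j}\ \prod_{i=1}^qR_{j_i}(h), \tag{3}$$

where the $j_i$ are nonnegative integers. The function $j\mapsto\log R_j(h)$ is a log-sum-exp of affine functions and hence convex. For every $h$, the minimum is therefore attained by the *balanced partition*, whose parts differ by at most one.

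**Theorem 4.2** (Terminal information bound)**.** *Assume (A3). For all $j\ge0$, $q\ge1$ and $h\ge3j$,*

$$a_h(j,q)\le C/N_{j,q}(h).$$

The proof, in Appendix A.2, is a recursion on depth. Either all $j$ derivatives enter one child subtree, which contributes the factor $\lambda_j$, or they split among the children. In the second case the terminals must split too.

## 5 Root Identification with $q$ Terminals

### 5.1 Sample Complexity

**Theorem 5.1** (Sharp sample size)**.** *Assume (A1)–(A3), fix $q\ge1$, and let $h\ge3k$. Write $N=N_{k,q}(h)$.*

*(i) On the balanced instance, every $q$-terminal statistic of $n$ samples satisfies*

$$\Delta(F)^2\le(1+C/N)^n-1 .$$

*(ii) On every instance of size $h$, some $q$-terminal function has a sample mean $\bar F$ with $\Delta(\bar F)^2\ge cn/N$.*

*Consequently, if $k_1,\dots,k_q$ is the balanced partition of $k$, then*

$$n_q(h)\asymp\prod_{i=1}^q\ \sum_{\ell=0}^h\big(b\rho^{2k_i}\big)^{-\ell}. \tag{4}$$

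The two parts are proved in Appendices A.3 and A.4.

**On selecting among all latent nodes.** Repeat each pairwise test from (ii) on $O(\log p)$ independent batches and take majorities. With probability at least $1-1/p$, the true root wins all its comparisons. With known skeleton and parameters, it is therefore found from $O(N\log p)$ samples.

**On adaptive queries.** Suppose an oracle returns the mean of any $q$-terminal function $F$ to within $\operatorname{sd}(F)/\sqrt n$. On the balanced instance with $n\le cN$, the one-sample case of (i) shows that each query has an answer valid under both hypotheses. No number of adaptive queries to such an oracle can then be guaranteed to determine the root.

### 5.2 The Hierarchy of Thresholds

Put $\alpha=\log_b(1/\rho^2)$ and

$$\gamma_q=\sum_{i=1}^q\max\{\alpha k_i-1,\,0\}\ \ge\ \alpha k-q. \tag{5}$$

**Corollary 5.2** (Number of terminals needed)**.** *Under (A1)–(A3), as $p=2b^h\to\infty$:*

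*(i) We have $n_q(h)\asymp p^{\gamma_q}(\log p)^{s}$, where $s$ is the number of indices with $\alpha k_i=1$.*

*(ii) The sequence $n_q(h)$ is bounded if and only if $b\rho^{2\lceil k/q\rceil}>1$.*

*(iii) Suppose $b\rho^2>1$, and let $m$ be the largest integer with $b\rho^{2m}>1$. The least number of terminals that gives a bounded sample size is $\lceil k/m\rceil$.*

*(iv) Suppose $b\rho^2>1$. For every $q$ and $A$, there is a fixed noise law satisfying (A3) for which $n_q(h)\ge cp^A$ and $n_k(h)\le C$.*

*Proof.* The sum $R_j(h)$ has order $1$, $h$ or $b^{(\alpha j-1)h}$ according as $\alpha j<1$, $\alpha j=1$ or $\alpha j>1$. This gives (i). The largest $k_i$ is $\lceil k/q\rceil$, which gives (ii) and (iii). For (iv), take a noise law of order $k\ge(A+q)/\alpha$ and use equation 5. □

### 5.3 Arbitrary Post-Processing

Separation concerns the first two moments of a single statistic. The next result applies to every decision rule that sees a table of sample averages, including maxima and learned classifiers. It assumes that each entry is perturbed by a vanishing fraction of $n^{-1/2}$.

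**Theorem 5.3** (Uninformative tables)**.** *Consider the balanced instance under (A3). Fix $q$ and $A,B>0$ with*

$$9B<A<\gamma_q-4B,\qquad \gamma_{2q}>8B. \tag{6}$$

*Let $n=\lceil p^A\rceil$ and $M\le p^B$. Let $\Phi=(\Phi_1,\dots,\Phi_M)$ consist of $q$-terminal functions, chosen independently of the data. Assume that under both hypotheses their summands have finite fourth moments and $\mathbb E_i\Phi_a^4\le1$. With $\Gamma$ an independent standard Gaussian vector, put*

$$Y=\frac1n\sum_{t=1}^n\Phi(X_O^{(t)})+\frac{p^{-B}}{\sqrt n}\,\Gamma .$$

*Then the total variation distance between the laws of $Y$ under the two hypotheses tends to zero as $h\to\infty$, uniformly in $\Phi$.*

*In contrast, if $b\rho^2>1$, a single $k$-terminal function with the same normalization and perturbation gives a test with error at most $C/n$, for every $n$.*

By equation 5, for any $q$ and $A>9B$, condition 6 holds once $k$ is large enough. The table may, for example, contain all three-way histograms of the leaves with polynomially many bins. The proof is in Appendix A.5.

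## 6 Examples

Table 1 evaluates Corollary 5.2. Its first two rows use the exponential and Laplace laws from the experiments of Anonymous (2026).

Table 1: Order of the worst-case sample size $n_q$ for $b=2$ and $\rho=3/4$. Exponents are computed from equation 5 and rounded.

| Noise | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q=6$ |
|---|---|---|---|---|---|
| Exponential ($k=3$) | $p^{1.49}$ | $p^{0.66}$ | $1$ | $1$ | $1$ |
| Laplace ($k=4$) | $p^{2.32}$ | $p^{1.32}$ | $p^{0.66}$ | $1$ | $1$ |
| Any law of order $6$ | $p^{3.98}$ | $p^{2.98}$ | $p^{1.98}$ | $p^{1.32}$ | $1$ |

For noise with nonzero skewness, three terminals attain the same order as any larger fixed number, at every $\rho$. For Laplace noise and $b=2$, three terminals give a bounded sample size only when $\rho>2^{-1/4}\approx0.841$. A fourth terminal lowers this threshold to $2^{-1/2}\approx0.707$.

## 7 Discussion and Conclusion

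Three terminals identify the root, but the number needed for an efficient additive statistic depends on the noise and on the edge strengths. Above the Kesten–Stigum threshold, it is $\lceil k/m\rceil$ in the worst case. With fewer terminals, no change of kernel, weights or leaf sets gives separation from a bounded number of samples.

These results have limits. Theorem 5.1 concerns separation and does not bound the error of every rule built from triplets. Theorem 5.3 bounds the error of arbitrary rules, but only for perturbed averages and under condition 6. Our upper bound uses the edge correlations and the noise law, and we have not shown that the same rate is attainable when they are unknown. Finally, we do not track constants, so the results make no numerical prediction for small trees.

## A Proofs

Write $\sigma=\sqrt{1-\rho^2}$. The map $\iota$ sends a vector indexed by one level of the tree to a deeper level, by copying each entry to its descendants. On any level, $D$ denotes the derivative in the all-ones direction.

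### A.1 Proof of Lemma 4.1

Bobkov et al. (2014) showed that a sum of three independent variables with densities of bounded variation has finite Fisher information. We prove a directional version and apply it to $j$ disjoint groups of levels.

*Proof.* Let $\xi^{(\ell)}$ be the noise vector at depth $\ell$. For $1\le i\le j$, put

$$Y_i=\sum_{\ell=3i-2}^{3i}\sigma\rho^{3i-\ell}\,\iota(\xi^{(\ell)})\in\mathbb R^{b^{3i}}.$$

These vectors are independent, and their laws do not depend on $h$.

**Step 1: three derivatives in $L^1$.** Let $\phi$ be smooth and bounded, with bounded derivatives. For each of the three levels $\ell$, summing $\partial\phi(Y_i)/\partial\xi_v$ over the nodes $v$ of that level gives $\sigma\rho^{3i-\ell}D\phi(Y_i)$. For $a\le3$, use a different level for each of $a$ derivatives. This writes $D^a\phi(Y_i)$ as a fixed linear combination of mixed partial derivatives in $a$ distinct noises.

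The derivative of the noise density is a finite measure. Integrating by parts once in each of these noises gives

$$|\mathbb ED^a\phi(Y_i)|\le C\|\phi\|_\infty,\qquad a\le3.$$

Let $f$ be the density of $Y_i+\eta\Gamma$, where $\eta>0$ and $\Gamma$ is an independent standard Gaussian vector. Then $f$ is smooth and positive. By duality, $\|D^af\|_1\le C$ for $a\le3$, uniformly in $\eta$.

**Step 2: one derivative in $L^2$.** Let $\psi>0$ be smooth on $\mathbb R$, and put $\omega(t)=\sup_{|s-t|\le1}|\psi''(s)|$. Taylor's theorem gives $0\le\psi-a|\psi'|+a^2\omega/2$ for $0<a\le1$. Taking $a^2=\psi/(\psi+\omega)$ yields

$$(\psi')^2/\psi\le\tfrac94(\psi+\omega).$$

Also $\omega(t)\le\int_{t-1}^{t+1}(\tfrac12|\psi''|+|\psi'''|)$. Apply these bounds to $f$ on each line parallel to $\mathbf 1$ and integrate:

$$\int\frac{(Df)^2}{f}\le\tfrac94\big(1+\|D^2f\|_1+2\|D^3f\|_1\big)\le C.$$

Integration by parts and Cauchy–Schwarz give $|\mathbb ED\phi(Y_i+\eta\Gamma)|\le C\|\phi(Y_i+\eta\Gamma)\|_2$ for $\phi\in\mathcal T$. Let $\eta\to0$. The Riesz theorem provides $s_i\in L^2(Y_i)$ such that $\mathbb ED\phi(Y_i)=\mathbb E[\phi(Y_i)s_i]$ for all $\phi\in\mathcal T$.

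**Step 3: $j$ derivatives.** We have $W_h=\sum_{i=1}^j\rho^{h-3i}\iota(Y_i)+W'$, with $W'$ independent of the $Y_i$. Applying Step 2 once in each $Y_i$ gives

$$\mathbb E(\rho^hD)^jF(W_h)=\mathbb E\Big[F(W_h)\prod_{i=1}^j\rho^{3i}s_i\Big].$$

Let $S_{j,h}$ be the conditional expectation of the product given $W_h$. By independence, we may take $K_j=\prod_i\rho^{6i}\|s_i\|_2^2$. □

### A.2 Proof of Theorem 4.2

We first record two tools.

**Products.** Let $U=(U_1,\dots,U_d)$ have independent blocks. On $L^2(U_i)$, let $\pi_{i,0}=\Pi_0$ and $\pi_{i,a}=\Pi_a-\Pi_{a-1}$ for $a\ge1$. These projections have mutually orthogonal ranges.

The space $\mathcal T_q$ for $U$ is spanned by the products $F_1\cdots F_d$ with $F_i\in\mathcal T_{q_i}$ and $\sum_i q_i=q$. Hence, for $s_i\in L^2(U_i)$,

$$\Pi_q(s_1\cdots s_d)=\sum_{a_1+\dots+a_d\le q}\ \prod_i\pi_{i,a_i}s_i, \tag{7}$$

and the summands are orthogonal. Every index $(a_i)$ is dominated by some $(q_i)$ with sum $q$, so

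$$\|\Pi_q(s_1\cdots s_d)\|_2^2\le\sum_{q_1+\dots+q_d=q}\ \prod_i\|\Pi_{q_i}s_i\|_2^2. \tag{8}$$

Suppose that $s_i$ is centered for $i\in J$ and $s_i=1$ otherwise. Then only indices with $\{i:a_i>0\}=J$ contribute to equation 7. Projections belonging to different sets $J$ are therefore orthogonal. For $J=\{i\}$, the projection equals $\Pi_qs_i$ computed within block $i$.

**Conditioning.** Let $\Lambda$ be a differential operator with constant coefficients. Suppose that $\mathbb E\Lambda F(U)=\mathbb E[F(U)s]$ for all $F\in\mathcal T$, where $s\in L^2(U)$ is centered. Let $Z$ be independent of $U$. Since $\mathcal T_q$ is invariant under translation, every $F\in\mathcal T_q$ satisfies

$$\big(\mathbb E[\Lambda F(U+Z)\mid Z]\big)^2\le\|\Pi_qs\|_2^2\ \operatorname{Var}\big(F(U+Z)\mid Z\big). \tag{9}$$

We apply this when the $U_i$ are copies of $W_h$. If $D_i$ acts on block $i$, then $\Lambda=\prod_i(\rho^hD_i)^{j_i}$ corresponds to $s=\prod_iS_{j_i,h}(U_i)$.

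*Proof of the theorem.* We use induction on $j$. The case $j=0$ holds because $R_0\le2$. Let $j\ge1$ and write $\lambda=\lambda_j$.

**Case I: $j=1$ or $q=1$.** This case is a variant of Stam's inequality for Fisher information. Put $L=3j$. Write $W_{h+L}=U+\rho^h\iota(W_L)$, where $U$ consists of $b^L$ independent copies of $W_h$ and is independent of $W_L$. For $F\in\mathcal T_q$, set

$$\beta=\mathbb E(\rho^{h+L}D)^jF(W_{h+L}).$$

In the present case $D^jF=\sum_iD_i^jF$. Equation 9, orthogonality and Jensen's inequality give

$$\beta^2\le\lambda^La_h(j,q)\ \mathbb E\operatorname{Var}(F\mid W_L).$$

The function $u(y)=\mathbb EF(U+\rho^h\iota(y))$ lies in $\mathcal T$, and $\beta=\mathbb E(\rho^LD)^ju(W_L)$. Lemma 4.1 therefore gives

$$\beta^2\le K_j\operatorname{Var}\big(\mathbb E[F\mid W_L]\big).$$

Combine these bounds using the law of total variance and equation 2. With $1/0=\infty$, we obtain

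$$\frac1{a_{h+L}(j,q)}\ge\frac1{K_j}+\frac{\lambda^{-L}}{a_h(j,q)}.$$

Iterate from a depth in $[L,2L)$, where $a_h(j,q)\le K_j$:

$$\frac1{a_h(j,q)}\ge\frac1{K_j}\sum_{t=0}^{\lfloor h/L\rfloor-1}\lambda^{-Lt}\ge cR_j(h).$$

Since $N_{j,q}(h)\le2^{q-1}R_j(h)$, the claim follows.

**Case II: $j,q\ge2$ and $\lambda\ge1$.** Both $\lambda_1$ and $\lambda_{j-1}$ exceed one. Thus $N_{j,q}\le R_1R_{j-1}R_0^{q-2}$ is bounded, and $a_h(j,q)\le K_j$ suffices.

**Case III: $j,q\ge2$ and $\lambda<1$.** Abbreviate $N(h)=N_{j,q}(h)$. The vector $W_{h+1}$ is an independent translate of $b$ independent copies of $W_h$. Expand

$$(\rho^{h+1}D)^j=\rho^j\sum_{j_1+\dots+j_b=j}\binom{j}{j_1,\dots,j_b}\prod_{i=1}^b(\rho^hD_i)^{j_i}.$$

The $b$ terms with a single nonzero $j_i$ have projected scores orthogonal to each other and to those of all remaining terms. Equations 8 and 9 give, for $h\ge3j$,

$$a_{h+1}(j,q)\le\lambda\,a_h(j,q)+C\sum_{\substack{j_1+\dots+j_b=j\\ \text{all }j_i<j}}\ \sum_{q_1+\dots+q_b=q}\ \prod_ia_h(j_i,q_i).$$

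A product vanishes if some $q_i=0<j_i$. Factors with $q_i=j_i=0$ equal one. By induction, each other factor is at most $C/N_{j_i,q_i}(h)$. Concatenating partitions shows that

$$\prod_{i:\,q_i>0}N_{j_i,q_i}(h)\ge N_{j,q}(h). \tag{10}$$

Therefore

$$a_{h+1}(j,q)\le\lambda\,a_h(j,q)+C/N(h). \tag{11}$$

To solve this recursion, note that $R_i(h)\le R_i(\ell)R_i(h-\ell)$ for $0\le\ell\le h$. The same partition minimizes equation 3 at every depth, so $N(h)\le N(\ell)N(h-\ell)$. Unrolling equation 11 from depth $3j$ gives

$$a_h(j,q)\le K_j\lambda^{h-3j}+C\sum_{\ell=3j}^{h-1}\frac{\lambda^{h-1-\ell}}{N(\ell)}\le\frac{C}{N(h)}\sum_{t\ge0}\lambda^tN(t).$$

It remains to show that the series converges. We have

$$N(t)\le2^qR_1(t)R_{j-1}(t)\le2^q(t+1)^2\theta^{-t},\qquad\theta=\min(1,\lambda_1)\min(1,\lambda_{j-1}).$$

If $\lambda_1\ge1$, then $\theta=\min(1,\lambda_{j-1})>\lambda$. If $\lambda_1<1$, then $\theta=\lambda_1\lambda_{j-1}=b\lambda>\lambda$. The series converges in both cases. □

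### A.3 Proof of Theorem 5.1(i)

*Proof.* Let $\mu_i$ be the law of $Z=(X_{r_0},X_{r_1})$ under hypothesis $i$. Thus $\mu_0$ is the law of $(\xi,\rho\xi+\sigma\xi')$, and $\mu_1$ is obtained by swapping the coordinates. They share their mean and covariance, and their cumulants of orders $3,\dots,k-1$ vanish. Hence they agree on all polynomials of degree below $k$.

Under both hypotheses, the leaves given $Z=z$ have the law of

$$\big(W_h+\rho^hz_0\mathbf 1,\ W_h'+\rho^hz_1\mathbf 1\big),$$

where $W_h'$ is an independent copy of $W_h$.

**Step 1: derivatives of the conditional mean.** Fix $F\in\mathcal T_q$. Put $G(z)=\mathbb E[F\mid Z=z]$ and $V(z)=\operatorname{Var}(F\mid Z=z)$. Equations 8–10 and Theorem 4.2 give

$$\big(\partial_0^{j_0}\partial_1^{j_1}G(z)\big)^2\le\frac CN\,V(z)\qquad\text{whenever }j_0+j_1=k. \tag{12}$$

**Step 2: a Poincaré inequality.** Every log-concave probability measure on $\mathbb R$ satisfies $\operatorname{Var}\phi\le C\,\mathbb E(\phi')^2$ for smooth square-integrable $\phi$, with $C$ depending on the measure (Bobkov, 1999). Such an inequality is preserved, with a different constant, by bounded changes of density, by products and by linear maps. It therefore holds for $\mu_0$ and $\mu_1$.

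It also holds for $\mu=(\mu_0+\mu_1)/2$. Indeed, zero lies in the interior of the support of $\nu$, so both $\mu_i$ have densities bounded below on some disc about the origin. The average of $\phi$ over that disc is within $C\operatorname{sd}_{\mu_i}\phi$ of $\mathbb E_{\mu_i}\phi$. Consequently,

$$\operatorname{Var}_\mu\phi=\tfrac12\sum_i\operatorname{Var}_{\mu_i}\phi+\tfrac14(\mathbb E_{\mu_0}\phi-\mathbb E_{\mu_1}\phi)^2\le C\,\mathbb E_\mu|\nabla\phi|^2. \tag{13}$$

**Step 3: one sample.** Choose a polynomial $Q$ of degree below $k$ such that all partial derivatives of $G-Q$ of orders $0,\dots,k-1$ have $\mu$-mean zero. This is a triangular linear system in the coefficients of $Q$. Applying equation 13 $k$ times, and then equation 12, gives

$$\mathbb E_\mu(G-Q)^2\le C\sum_{j_0+j_1=k}\mathbb E_\mu\big(\partial_0^{j_0}\partial_1^{j_1}G\big)^2\le\frac CN\,\mathbb E_\mu V.$$

Moment matching gives $\mathbb E_0F-\mathbb E_1F=\int(G-Q)\,d(\mu_0-\mu_1)$. The absolute value of this integral is at most $2\|G-Q\|_{L^2(\mu)}$. Since $\mathbb E_{\mu_i}V\le\operatorname{Var}_iF$, we conclude that

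$$(\mathbb E_0F-\mathbb E_1F)^2\le\delta^2(\operatorname{Var}_0F+\operatorname{Var}_1F),\qquad\delta^2=C/N. \tag{14}$$

**Step 4: many samples and arbitrary summands.** By equation 14, the linear map

$$(F-\mathbb E_0F,\ F-\mathbb E_1F)\longmapsto\mathbb E_1F-\mathbb E_0F,\qquad F\in\mathcal T_q,$$

is well defined and has norm at most $\delta$ on a subspace of $L^2(P_0)\oplus L^2(P_1)$. The Riesz theorem gives centered $u_i\in L^2(P_i)$ with $\|u_i\|_2\le\delta$ and

$$\mathbb E_1F-\mathbb E_0F=\mathbb E_0[Fu_0]-\mathbb E_1[Fu_1].$$

Thus the signed measures $(1+u_0)P_0$ and $(1+u_1)P_1$ agree on $\mathcal T_q$. By uniqueness of Fourier transforms, they have equal marginals on every set $S$ of at most $q$ leaves. Their $n$-fold products then have equal marginals on $(X_S^{(1)},\dots,X_S^{(n)})$.

Put $L_i=\prod_{t=1}^n(1+u_i(X_O^{(t)}))$. Every $q$-terminal statistic $F$ satisfies $\mathbb E_0[FL_0]=\mathbb E_1[FL_1]$. Moreover, $\mathbb E_iL_i=1$ and $\operatorname{Var}_iL_i\le(1+\delta^2)^n-1$. Hence

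$$|\mathbb E_0F-\mathbb E_1F|=|\operatorname{Cov}_1(F,L_1)-\operatorname{Cov}_0(F,L_0)|\le\sqrt{(1+\delta^2)^n-1}\ (\operatorname{sd}_0F+\operatorname{sd}_1F).$$

This is the stated bound. □

### A.4 Proof of Theorem 5.1(ii)

*Proof.* Any linear form $\sum_tc_t\xi_t$ with $\sum_tc_t^2\le1$ has each cumulant bounded in absolute value by the corresponding cumulant of $\nu$. Its moments of each fixed order are therefore uniformly bounded.

**Step 1: the signal.** Under hypothesis 0, $X_{r_0}$ has law $\nu$. Under hypothesis 1, it is a linear form with $\sum_tc_t^2=1$ and $\max_t|c_t|\le\tau:=\max(\sigma,\bar\rho)<1$. Its moments below order $k$ agree under the two hypotheses, and

$$|\mathbb E_0X_{r_0}^k-\mathbb E_1X_{r_0}^k|=|\kappa|\,\Big|1-\sum_tc_t^k\Big|\ge|\kappa|(1-\tau^{k-2}). \tag{15}$$

Delete the branch at $r_0$ that contains $r_1$. Working downward from $r_0$, keep exactly $b$ children of each latent node. Given $X_{r_0}$, the resulting subtree has the same law under both hypotheses.

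Put $L=\lceil\log_bq\rceil$. If this subtree has a leaf $v$ at depth at most $L$, then $F=X_v^k$ has bounded variance and, by equation 15, a mean gap of at least $c$. This proves the claim, because $N\ge1$. Otherwise, choose distinct latent nodes $w_1,\dots,w_q$ at depth $L$.

**Step 2: pooling one terminal.** Fix one such node $w$ and a degree $0\le j\le k$. Walk down from $w$, choosing children uniformly, until a leaf is reached. There are at most $p$ nodes at depth $h+2$ below $w$. The walk therefore reaches that depth with probability at most $pb^{-h-2}\le1/2$.

Condition on stopping earlier, and let $\theta(u)$ be the conditional probability of visiting $u$. A node at depth $\ell$ below $w$ has $\theta(u)\le2b^{-\ell}$, and the leaf weights sum to one.

Let $H_j$ be the monic Hermite polynomial for the standard Gaussian law. The moments of $\nu$ are Gaussian below order $k$, and its $k$th moment exceeds the Gaussian one by $\kappa$. Hence, on an edge $e=(u'\to u)$,

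$$\mathbb E[H_j(X_u)\mid X_{u'}]=\rho_e^jH_j(X_{u'})+(1-\rho_e^2)^{k/2}\kappa\,\mathbf 1_{j=k}.$$

Let $\zeta_u=H_j(X_u)-\mathbb E[H_j(X_u)\mid X_{u'}]$, and let $\rho_{wu}$ be the product of the correlations from $w$ to $u$. Telescoping along paths gives a deterministic constant $c_{j,w}$ for which

$$M_{j,w}:=\sum_{v\text{ leaf}}\frac{\theta(v)}{\rho_{wv}^j}H_j(X_v)-c_{j,w}=H_j(X_w)+\sum_{u\text{ strictly below }w}\frac{\theta(u)}{\rho_{wu}^j}\,\zeta_u.$$

Given $X_w$, the $\zeta_u$ are centered and orthogonal, with second moments at most $C(1+X_w^{2j})$. Also,

$$\sum_u\theta(u)^2\rho_{wu}^{-2j}\le4R_j(h+1)\le CR_j(h).$$

Thus

$$\mathbb E[M_{j,w}\mid X_w]=H_j(X_w),\qquad\mathbb E[M_{j,w}^2\mid X_w]\le CR_j(h)(1+X_w^{2j}). \tag{16}$$

**Step 3: multiplying $q$ terminals.** Set $F=\prod_{i=1}^qM_{k_i,w_i}$. Expanding the product shows that $F$ is $q$-terminal. Its factors are independent given $X_{w_1},\dots,X_{w_q}$. Equation 16 therefore gives $\mathbb EF^2\le CN$ under both hypotheses.

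Furthermore,

$$\mathbb E[F\mid X_{r_0}=x]=\mathbb E\Big[\prod_iH_{k_i}(X_{w_i})\ \Big|\ X_{r_0}=x\Big]$$

is the same polynomial in $x$ under both hypotheses. It has degree $k$, and its leading coefficient is at least $\rho^{Lk}$ in absolute value. By equation 15, $|\mathbb E_0F-\mathbb E_1F|\ge c$. Averaging over $n$ samples gives $\Delta(\bar F)^2\ge cn/N$. □

Part (i) shows that separation requires $n\ge cN$, and part (ii) achieves it with $n\le CN$. This proves equation 4.

### A.5 Proof of Theorem 5.3

*Proof.* Each $\Phi_a$ is $q$-terminal. Each product $\Phi_a\Phi_{a'}$ is $2q$-terminal, with second moment at most one. The one-sample case of Theorem 5.1(i), together with $N_{k,q}(h)\ge cp^{\gamma_q}$, gives

$$|(\mathbb E_0-\mathbb E_1)\Phi_a|\le Cp^{-\gamma_q/2},\qquad|(\mathbb E_0-\mathbb E_1)\Phi_a\Phi_{a'}|\le Cp^{-\gamma_{2q}/2}.$$

The fourth-moment assumption also gives $\mathbb E_i\|\Phi\|^3\le M^{3/2}$ for the Euclidean norm.

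We use Lindeberg's replacement argument. Put $\eta=p^{-B}$, fix a Borel set $E$, and let $\psi(y)=\mathbb P(y+\eta\Gamma\in E)$. Differentiating the Gaussian density shows that derivatives of $\psi$ of order $j\le3$ along unit vectors are bounded by $C\eta^{-j}$. Moreover,

$$\mathbb P(\sqrt n\,Y\in E)=\mathbb E\,\psi\Big(n^{-1/2}\sum_t\Phi(X_O^{(t)})\Big).$$

Replace the samples from $P_0$ by samples from $P_1$, one at a time. At each replacement, expand $\psi$ to second order around the sum of the other terms, which is independent of the replaced sample. Summing over the $n$ replacements bounds the total change by

$$C\left(\frac{\sqrt n\,M}{\eta}\,p^{-\gamma_q/2}+\frac{M^2}{\eta^2}\,p^{-\gamma_{2q}/2}+\frac{M^{3/2}}{\eta^3\sqrt n}\right)\le C\left(p^{(A+4B-\gamma_q)/2}+p^{(8B-\gamma_{2q})/2}+p^{(9B-A)/2}\right).$$

By condition 6, this tends to zero uniformly in $E$ and $\Phi$.

For the final assertion, take the function $F$ of Appendix A.4 with $q=k$, so that every $k_i=1$. When $b\rho^2>1$, $F$ is a product of $k$ linear forms in the noises, each of bounded variance. Their moments of each fixed order are bounded, so Hölder's inequality gives $\mathbb E_iF^4\le C$. After rescaling by a constant, $F$ meets the normalization and retains a mean gap of at least $c$. The corresponding $Y$ has variance at most $2/n$, and Chebyshev's inequality gives a test with error at most $C/n$. □
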